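# Routing Plug-In Hybrid Electric Vehicles Before the Battery Charge Is Known: Lower Bounds and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-efficient routing problem (EERP) of Nejad, Mashayekhy, Grosu, and Chinnam has pseudo-polynomial algorithms and a fully polynomial time approximation scheme (FPTAS). We determine how far these results extend when a single number, the usable battery charge, is random. The route is chosen before the charge is revealed, and the operating modes afterward. We prove that this problem is strongly NP-hard, even for a uniformly distributed charge. Its approximability depends on the factor κ by which the gasoline saved per unit of charge varies across the network. Under the exponential time hypothesis, a (1+ε)-approximation requires time κ^{Ω(1/ε)}, up to polynomial factors in the input size. This holds on series-parallel networks with unary data. When modes may change within a road segment, or every segment uses one unit of charge, we give a deterministic scheme that runs in time κ^{O(1/ε + log log 4κ)} times a polynomial. For these instances and every fixed κ > 1, the optimal dependence on the accuracy is therefore 2^{Θ(1/ε)}. If segments are long and indivisible, or if κ is unbounded, no constant factor is achievable in polynomial time unless P = NP.

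**Keywords:** energy-efficient routing • plug-in hybrid electric vehicles • stochastic optimization • approximation schemes • exponential time hypothesis

## 1. Introduction

A plug-in hybrid electric vehicle can drive each road segment on gasoline or on electricity. A unit of charge saves more gasoline on some roads than on others, so the best route depends on how the battery will be spent. Nejad et al. (2017) formalized this joint decision as the EERP. They gave two exact pseudo-polynomial algorithms and an FPTAS, all of which take the battery state of charge (SOC) as known.

A route may have to be fixed earlier than that. A commuter may use one route every day, and a fleet may publish its routes before its vehicles have been charged. The on-board energy management system can still adapt the modes to the charge that turns out to be available.

Nejad et al. close by proposing a stochastic extension. They predict, without giving a model or a proof, that it will be strongly NP-hard. We study a minimal such extension. All consumption data remain deterministic, only the SOC is random, and the goal is one route of minimum expected gasoline consumption.

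The relevant parameter is the *spread* κ, the quotient of the largest and smallest gasoline-to-electricity ratios in the network. The consumption curves of Nejad et al. give κ ≈ 1.5 for speed limits between 25 and 70 mph. Their model also assumes that roads have been cut into short sections. Our main lower bounds hold under both conditions: the spread can be any constant above 1, and every segment uses one unit of charge.

### 1.1. Our Contribution

We first confirm the prediction of Nejad et al. for this model. The problem is strongly NP-hard, and has no FPTAS unless P = NP, even when the SOC is uniformly distributed (Theorem 1).

Our main result determines the price of accuracy. Under the exponential time hypothesis (ETH), for every $b$ there is a $\gamma>0$ such that no $(1+\epsilon)$-approximation runs in time $O(\kappa^{\gamma/\epsilon}|I|^b)$, where $|I|$ is the input size (Theorem 3). For unit or divisible segments, we give an efficient polynomial time approximation scheme (EPTAS) for bounded spread, with running time
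$$\kappa^{O(1/\epsilon+\log\log 4\kappa)}\,|I|^{O(1)}$$
on arbitrary directed networks (Theorem 4). For every fixed $\kappa>1$, the two exponents agree as $\epsilon\to0$, up to a constant factor that does not depend on $\kappa$.

The restrictions on the spread and on the segments are both needed. Removing either one rules out every constant factor in polynomial time unless P = NP (Theorem 2).

### 1.2. Related Work

The EERP is a special case of the restricted shortest path problem, for which Hassin (1992) and Lorenz and Raz (2001) gave FPTASs. Ashvinkumar (2026) obtained near-linear time for any fixed number of resources when budgets may be exceeded by a factor $1+\epsilon$. Abboud et al. (2022) proved conditional lower bounds for exact pseudo-polynomial algorithms.

Schwan and Strehler (2016) gave an FPTAS for a hybrid routing model. Chau, Elbassioni, and Tseng (2016) studied online mode selection and pseudo-polynomial path planning. Houshmand and Cassandras (2018) allow any fraction of a link to be driven electrically, which is our divisible model. In these path-planning problems the initial charge is given. We know of no earlier hardness or approximation result for the problem studied here.

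Hardness is known for other stochastic and robust path problems in which arcs have their own random variables (Parmentier and Meunier 2014) or scenarios have their own cost vectors (Kasperski and Zieliński 2009, Goerigk, Kasperski, and Zieliński 2018). Our networks have the series-parallel shape customary in such reductions. However, our scenarios share the same arc data and differ in one scalar, so we must encode the constraints in the order in which the battery is spent. We create the approximation gap with an error-correcting code, which is a standard device.

Rounding the ratios leads to a path problem with $K=O(\epsilon^{-1}\log\kappa)$ criteria. Classical multicriteria schemes (Papadimitriou and Yannakakis 2000) place $K$ in the exponent of the input size. Moreover, small relative errors in the criteria can cause a large relative error in gasoline when the battery almost suffices. Our scheme addresses both points. It borrows recursive halving of a path (as in Chekuri and Pál 2005), sequential cancellation of errors (as in the method of conditional expectations; Raghavan 1988), and the prefix decomposition of Fenwick (1994).

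### 1.3. Organization

Section 2 defines the problem and proves its hardness. Section 3 proves the lower bound on approximation schemes. Section 4 presents the scheme and its properties. Section 5 concludes.

## 2. Energy-Efficient Routing Problem with Random SOC

The road network is a directed multigraph $(V,A)$ with origin $O$ and destination $D$. Arc $a$ consumes either $e_a$ units of charge or $g_a$ units of gasoline, both positive integers. Its *ratio* is $g_a/e_a$. A *route* is an $O$–$D$ path, and $e(P)=\sum_{a\in P}e_a$. Other arc functions are extended to paths and walks in the same way. We write $x^+=\max\{x,0\}$.

With SOC $c$, the least gasoline consumption on $P$ is
$$\Gamma(P,c)=\min\Big\{\sum_{a\in P}g_a(1-y_a):\ \sum_{a\in P}e_ay_a\le c\Big\}.$$
In the *indivisible* model of Nejad et al., $y_a\in\{0,1\}$. In the *divisible* model, $y_a\in[0,1]$. A network has *unit segments* if $e_a=1$ for all $a$.

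**Definition 1 (R-EERP).** Given a network and a random SOC $C$, find a route $P$ minimizing $\Phi(P)=\mathbb E\,\Gamma(P,C)$. The distribution of $C$ is given as a list of nonnegative integers with rational probabilities.

Let $r_0<\dots<r_K$ be positive numbers that include all ratios. An arc of ratio $r_k$ has *class* $k$. Table 1 gives the remaining notation. The function $\varphi$ is convex and nondecreasing.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $\kappa$ | Largest ratio divided by smallest ratio |
| $\omega_k$ | $r_k-r_{k-1}$ for $k\ge1$, with $\omega_0=r_0$ |
| $L_k(P)$ | Sum of $e_a$ over the arcs of $P$ of class at least $k$ |
| $\varphi(x)$ | Expected shortfall $\mathbb E(x-C)^+$ |
| OPT | Minimum of $\Phi$ over all routes |

**Lemma 1.** *In the divisible model,*
$$\Phi(P)=\sum_{k=0}^K\omega_k\,\varphi(L_k(P)).\tag{1}$$
*With unit segments, the two models have the same $\Phi$.*

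*Proof.* Fix $c$ and a feasible $y$. Let $\xi_k$ be the sum of $e_a(1-y_a)$ over the arcs of $P$ of class at least $k$. The gasoline used is $\sum_k\omega_k\xi_k$, and $\xi_k\ge(L_k(P)-c)^+$. Spending the battery in decreasing order of ratio gives equality for all $k$ at once. With unit segments this splits no arc. □

In the divisible model, it follows that a route minimizing $e(P)$ is a $\kappa$-approximation.

Our two main reductions share one construction.

**Definition 2 (Balancing Instance).** A balancing instance consists of positive integers $d,\beta$ and a sequence of stages. Stage $s$ has a nonzero capacity vector $\bar u_s\in\mathbb Z_{\ge0}^d$ and a nonempty list of options $u\in\mathbb Z^d$ with $0\le u\le\bar u_s$. The capacities sum to $2\beta\mathbf 1$. A *selection* picks one option $u_s$ in each stage. Its *imbalance* is $\|\sum_su_s-\beta\mathbf 1\|_1$.

Given such an instance, put $K=2d$ and fix positive integers $h_1,\dots,h_K$ and $r_0<\dots<r_K$. A *block of type $k$* is a chain of $h_k$ unit segments. It is *high* if all its arcs have ratio $r_k$, and *low* if they all have ratio $r_{k-1}$.

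Connect the stages in series, with one parallel chain for each option. For every $i\le d$, the chain of option $u$ in stage $s$ contains:

- $\bar u_{s,i}$ blocks of type $2i-1$, of which $u_i$ are high and the rest low;
- $\bar u_{s,i}$ blocks of type $2i$, of which $u_i$ are low and the rest high.

The network is series-parallel, and its routes correspond to selections. Every route has $2\beta$ blocks of each type. Let $\beta+z_k$ be its number of high blocks of type $k$. Then
$$z_{2i}=-z_{2i-1},\qquad\sum_{k=1}^Kz_k^+=\text{imbalance}.\tag{2}$$

Set $x_0=2\beta\sum_{j=1}^Kh_j$, $x_{K+1}=0$, and $x_k=\beta h_k+2\beta\sum_{j>k}h_j$ for $1\le k\le K$. Every route has $L_0=x_0$ and, for $k\geq1$, $L_k=x_k+h_kz_k\in[x_{k+1},x_{k-1}]$. With $\Phi_0=\sum_{k=0}^K\omega_k\varphi(x_k)$, Lemma 1 gives
$$\Phi(P)=\Phi_0+\sum_{k=1}^K\omega_k\big(\varphi(x_k+h_kz_k)-\varphi(x_k)\big).\tag{3}$$

We reduce from 1-IN-3-SAT, which is NP-complete (Schaefer 1978). Each clause consists of three unnegated variables, exactly one of which must be true. We assume that every variable occurs in a clause.

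**Theorem 1.** *For every fixed $\kappa_0>1$, R-EERP is strongly NP-hard and has no FPTAS unless P = NP. This holds on series-parallel networks with unit segments and spread at most $\kappa_0$, with $C$ uniform on an interval of integers.*

*Proof.* Let $d$ be the number of clauses and $\beta=2$. Each variable has a stage whose capacity $\bar u_s$ is its clause incidence vector and whose options are $0$ and $\bar u_s$. One more stage has capacity $\mathbf 1$ and the single option $\mathbf 1$. Selections of imbalance zero correspond exactly to satisfying assignments.

Take all $h_k=1$, and let $C$ be uniform on $\{0,\dots,x_0\}$. For integers $x$ in this range, $\varphi(x)=x(x+1)/(2x_0+2)$. Define the ratios by
$$\omega_{2i-1}=2x_{2i}+1,\qquad\omega_{2i}=2x_{2i-1}+1,\qquad r_0=\Big\lceil\frac{\omega_1+\dots+\omega_K}{\kappa_0-1}\Big\rceil.$$
The spread is at most $\kappa_0$. By (2), the terms of (3) that are linear in $z$ cancel in pairs, leaving
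$$\Phi(P)=\Phi_0+\frac{1}{2x_0+2}\sum_{k=1}^K\omega_kz_k^2.$$
Thus $\mathrm{OPT}=\Phi_0$ if the formula is satisfiable, and $\mathrm{OPT}\ge\Phi_0+1/(2x_0+2)$ otherwise. All numbers, including $\Phi_0$, are polynomially bounded. Both claims follow. □

**Theorem 2.** *Unless P = NP, no polynomial time algorithm for R-EERP achieves either of the following:*

*(a) factor $\kappa^{1-\delta}$ for a fixed $\delta\in(0,1)$, in either model, even if $C$ takes only two values;*

*(b) any constant factor in the indivisible model with arbitrary segments, even if $\kappa=1$.*

*Proof.* (a) Take an instance of PARTITION (Garey and Johnson 1979), with positive integers $w_i$ summing to $2B$. Put $R=(2B+1)^{\lceil1/\delta\rceil}$. Connect pairs of parallel arcs in series. In pair $i$, the arcs have $(e,g)=(w_i,Rw_i)$ and $(2w_i,2w_i)$, so $\kappa=R$. Let $C=B$ with probability $1/R$, and $C=3B$ otherwise.

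Let $x$ be the sum of the $w_i$ for which a route uses the first arc. In the divisible model its cost is $\varphi(4B-x)+(R-1)\varphi(x)$. For $x=B$ this equals $2B/R$, and no arc needs to be split. For $x<B$, the first term is at least 1. For $x>B$, the two terms are at least $1/R$ and $(R-1)/R$. Indivisibility cannot lower these costs. Since $R^{1-\delta}\cdot2B/R<1$, the algorithm would decide PARTITION.

(b) Take a 3-SAT formula with $m$ clauses and an integer $R\ge4$. For each variable, create two parallel chains, one per literal, and connect these pairs in series. All arcs have $e_a=g_a$, which we call their size. The chain of a literal has an arc of size $R^j$ for each clause $j$ containing it. One further arc, of size greater than $R^{m+1}$, brings the chain's total to $2R^{m+1}$.

All routes have the same total size $E$. Let $C=E-R^j$ with probability $ZR^{-j}$ for $1\le j\le m$, where $Z$ is a normalizing constant. In scenario $j$, arcs of total size at least $R^j$ must use gasoline. If the route satisfies clause $j$, this costs exactly $R^j$. Otherwise it costs at least $R^{j+1}$, because the arcs smaller than $R^j$ total at most $3\sum_{1\le i<j}R^i<R^j$.

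Hence $\mathrm{OPT}=Zm$ for satisfiable formulas, and $\mathrm{OPT}\ge ZR$ otherwise. Choose $R/m$ larger than the claimed factor. □

### 2.1. Illustrative Example

Consider three parallel divisible roads, and let $C$ be 0 or 8 with equal probability.

| Road $(e,g)$ | $\Gamma$ at SOC 0 | $\Gamma$ at SOC 4 | $\Gamma$ at SOC 8 | $\Phi$ |
|---|---|---|---|---|
| $(4,24)$ | 24 | 0 | 0 | 12 |
| $(9,18)$ | 18 | 10 | 2 | 10 |
| $(16,16)$ | 16 | 12 | 8 | 12 |

The second road is optimal. An EERP algorithm does not return it for either possible SOC, or for the mean SOC.

## 3. A Lower Bound for Approximation Schemes

The ETH states that, for some $\delta>0$, no deterministic algorithm solves $n$-variable 3-SAT in time $O(2^{\delta n})$. We use a standard consequence of the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the linear-size reduction to 1-IN-3-SAT. Under the ETH, there is a $\delta_0>0$ such that 1-IN-3-SAT with at most $N$ variables and at most $N$ clauses cannot be solved in time $O(2^{\delta_0N})$.

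We strengthen Theorem 1 in two steps. We first make a single violated clause unbalance many coordinates. We then choose the distribution of $C$ so that every class contributes about equally to the cost.

### 3.1. Amplifying the Imbalance

**Lemma 2.** *Given a formula as above and an integer $q\ge2$, put $m=\lceil N/q\rceil$. In time $q^{O(1)}2^{O(m)}$ one can construct a balancing instance with $d=4qm$ and $\beta=3q$. Its least imbalance is zero if the formula is satisfiable, and at least $m$ otherwise.*

*Proof.* We first build a code by the greedy method of Varshamov (1957). Choose $4m$ columns in $\mathbb F_3^{3m}$ one at a time, so that none is a combination of at most $m$ earlier ones. This is possible, in time $2^{O(m)}$, because
$$\sum_{i\le m}\binom{4m}{i}2^i\le6^m(4/3)^{4m}<3^{3m}.$$
The kernel of the resulting matrix has dimension at least $m$, and each of its nonzero vectors has more than $m$ nonzero entries. Take $m$ independent kernel vectors as the columns of a $4m\times m$ matrix. Let $B$ be block diagonal with $q$ copies of this matrix. Then $Bw$ has at least $m$ nonzero entries for every nonzero $w\in\mathbb F_3^{qm}$.

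Three bits sum to 1 exactly when their sum is 1 modulo 3. After padding with zeros, the formula therefore becomes a system $My=w_0$ over $\mathbb F_3$, with $qm$ equations and unknown $y\in\{0,1\}^{qm}$.

Divide the variables into $q$ groups of size $m$. Stage $s\le q$ has capacity $2\cdot\mathbf 1$. Its options are the vectors $BMy$ for the 0–1 vectors $y$ supported on group $s$, with $Bw_0$ subtracted when $s=1$. Their entries are computed modulo 3 and read as integers in $\{0,1,2\}$. For each coordinate $i\le d$, add a stage supported on that coordinate, with capacity $4q$ and options $0,3,\dots,3q$. The capacities sum to $6q\mathbf 1$.

For a satisfying assignment, the first $q$ stages contribute a multiple of 3 in $[0,2q]$ to every coordinate. The remaining stages complete each coordinate to $3q$. For any other assignment $y$, the total is congruent to $B(My-w_0)$ modulo 3. At least $m$ of its coordinates then differ from $3q$. □

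### 3.2. The Lower Bound

**Theorem 3.** *Assume the ETH. For every $b\ge1$ there are $\gamma,\epsilon_0>0$ such that no deterministic algorithm computes a $(1+\epsilon)$-approximate route for R-EERP in either of the following senses:*

*(a) for some fixed $\kappa_0>1$, for all $\epsilon\in(0,1]$ and all instances of spread at most $\kappa_0$, in time $O(\kappa_0^{\gamma/\epsilon}|I|^b)$;*

*(b) for some fixed $\epsilon\in(0,\epsilon_0]$, for all spreads $\kappa$, in time $O(\kappa^{\gamma/\epsilon}|I|^b)$.*

*Both statements hold on series-parallel networks with unit segments, with all numbers written in unary.*

*Proof.* Apply the construction of Section 2 to the instance of Lemma 2, so that $K=8qm$. For an integer $T\ge q$, define
$$r_0=T,\quad r_k=r_{k-1}+\lfloor r_{k-1}/T\rfloor,\qquad h_0=q,\quad h_k=h_{k-1}+\lfloor h_{k-1}/q\rfloor.$$
Then $1=\omega_1\le\dots\le\omega_K$, and the spread is at most $\exp(K/T)$. For $k\ge1$,
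$$r_k\le3T\omega_k,\qquad1+\frac1{2q}\le\frac{h_k}{h_{k-1}}\le1+\frac1q.\tag{4}$$

*The distribution.* Put $F_0=1$, $F_{K+1}=0$, and $F_k=q/(\omega_kh_k)$ for $1\le k\le K$. By (4), $F_{k-1}/F_k\ge1+1/(2q)$ for $1\le k\le K$. Let
$$\Pr[C=x_{k+1}]=F_k-F_{k+1},\qquad0\le k\le K.$$
The slope of $\varphi$ on $(x_{k+1},x_k)$ is then $F_k$.

*The gap.* For $k\ge1$, the slope is $F_k$ to the left of $x_k$ and $F_{k-1}$ to its right. The $k$th summand of (3) therefore equals
$$qz_k+q\Big(\frac{F_{k-1}}{F_k}-1\Big)z_k^+\ \ge\ qz_k+\frac{z_k^+}{2}.$$
By (2) and Lemma 2, $\mathrm{OPT}=\Phi_0$ if the formula is satisfiable, and $\mathrm{OPT}\ge\Phi_0+m/2$ otherwise.

For $0\le k\le K$, we have $x_k-x_{k+1}\le3\beta h_k$ and $r_kF_kh_k\le3Tq$. Summation by parts gives
$$\Phi_0=\sum_{k=0}^Kr_kF_k(x_k-x_{k+1})\le27q^2T(K+1)\le243q^3Tm.$$
Consequently, evaluating a $(1+\epsilon)$-approximate route decides the formula whenever
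$$\epsilon\le\frac1{500q^3T}.\tag{5}$$

*The size.* Since $T\ge q$, we have $r_K\le T\exp(8m)$ and $h_K\le q\exp(8m)$. Each probability has denominator at most $(r_Kh_K)^2$. The unary size and the construction time are thus $(qT)^{O(1)}2^{O(m)}$, with absolute constants. Fix $q$, depending only on $b$ and $\delta_0$, so large that $|I|^b$, the construction time, and the time to evaluate a route are all $T^{O(1)}2^{\delta_0N/4}$.

*The parameters.* For (a), choose an integer $T$ between $K/\ln\kappa_0$ and $2K/\ln\kappa_0$, and take equality in (5). For large $N$ such a $T$ exists and is at least $q$. The spread is at most $\kappa_0$, and $\kappa_0^{1/\epsilon}\le\exp(1000q^3K)$.

For (b), put $\epsilon_0=1/(500q^4)$ and $T=\lfloor1/(500q^3\epsilon)\rfloor$. Then $T\ge q$, condition (5) holds, and $\kappa^{1/\epsilon}\le\exp(1000q^3K)$.

In both cases $T=O(N)$ and $K\le8(N+q)$. Choose $\gamma>0$ with $\exp(8000\gamma q^3)\le2^{\delta_0/4}$. Either algorithm would decide the formula in time $N^{O(1)}2^{\delta_0N/2}$, contradicting the ETH. □

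## 4. An Approximation Scheme for R-EERP: EPTAS-EER

This section uses the divisible model. By Lemma 1, it also covers the indivisible model with unit segments. We first present a subroutine that approximately matches a vector of path totals without increasing $e(P)$. We then present the scheme and analyze it.

### 4.1. Match Algorithm

The input is a network with rational vectors $v(a)\in\mathbb Q_{\ge0}^d$ on its arcs, together with integers $R_1,\dots,R_d\ge2$. Define
$$\mu(a)=1+\Big\lceil|V|\sum_j\frac{v_j(a)}{R_j}\Big\rceil,\qquad\Lambda=3|V|d,\qquad\ell=\lfloor\log_2\Lambda\rfloor+1.$$
Every walk $Q$ with $\mu(Q)\le\Lambda2^{-i}$ satisfies
$$\sum_jv_j(Q)/R_j\le3d\,2^{-i}.\tag{6}$$

Put $\rho_i=(3/5)^i$, $\alpha_i=(5/4)^i$, and $\tau_i=\alpha_i\rho_i^2=(9/20)^i$. Define the finite sets
$$Z_i=\Big\{z\in\mathbb Z^d:\sum_j\frac{|z_j|}{R_j}\le3d\,(5/6)^i\Big\},\qquad Y_0=\{0\},\qquad Y_{i+1}=Y_i+2\alpha_{i+1}\rho_iZ_i.$$
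A vector in $Y_i$ records errors already made elsewhere on the path. Floors of vectors are taken coordinatewise.

**Algorithm 1** (Match)

1. Let $\mathcal L_\ell$ consist of the empty walk at each node.
2. For $i=\ell-1,\dots,0$:
   - The *candidates* are the empty walks and all walks $Q=Q_1aQ_2$ with $Q_1,Q_2\in\mathcal L_{i+1}$, $a\in A$, and $\mu(Q)\le\Lambda2^{-i}$.
   - For each $y\in Y_i$, group the candidates by their endpoints and by the values $\mu(Q)$, $\lfloor v(Q)/\rho_i\rfloor$, and $\lfloor\langle y,v(Q)\rangle/\tau_i\rfloor$. From each group, put one walk of minimum $e(Q)$ into $\mathcal L_i$.
3. Output the $O$–$D$ walks in $\mathcal L_0$.

**Lemma 3.** *Match runs in time polynomial in its input size and in $\Pi=\prod_jR_j$. For every route $P$ with $v_j(P)\le R_j$ for all $j$, it outputs a walk $Q$ with*
$$e(Q)\le e(P),\qquad\|v(Q)-v(P)\|_1\le15d.$$

*Proof.* We prove the following claim by downward induction on $i$. Let $P$ be any walk with $\mu(P)\le\Lambda2^{-i}$, and let $y\in Y_i$. Then $\mathcal L_i$ contains a walk $Q$ with the same endpoints and the same $\mu$, such that $e(Q)\le e(P)$ and $\Delta=v(Q)-v(P)$ satisfies
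$$\langle y,\Delta\rangle+\alpha_i\|\Delta\|_2^2\le210\,d\,\tau_i.\tag{7}$$

If $P$ is empty, take $Q=P$. This covers $i=\ell$. Otherwise write $P=P_1aP_2$ with $\mu(P_1),\mu(P_2)\le\mu(P)/2$.

Since $Y_i\subseteq Y_{i+1}$, the claim for $(P_1,y)$ gives a walk $Q_1$ with error $\Delta_1$. Round $\Delta_1/\rho_i$ toward zero to an integer vector $z$. Applying (6) at level $i+1$ to both $P_1$ and $Q_1$ shows that $z\in Z_i$. Hence $y'=y+2\alpha_{i+1}\rho_iz$ belongs to $Y_{i+1}$. The claim for $(P_2,y')$ gives a walk $Q_2$ with error $\Delta_2$.

The walk $Q_1aQ_2$ is a candidate. Let $Q$ be the walk retained from its group for $y$. It has the required endpoints and $\mu$, and $e(Q)\le e(P)$. Its error is $\Delta=\rho_iz+\Delta_2+\xi$ with $\|\xi\|_\infty\le2\rho_i$. Using $\|w+\xi\|_2^2\le\frac54\|w\|_2^2+5\|\xi\|_2^2$ and $\|\rho_iz\|_2\le\|\Delta_1\|_2$, we get
$$\alpha_i\|\Delta\|_2^2\le\alpha_{i+1}\big(\|\Delta_1\|_2^2+2\rho_i\langle z,\Delta_2\rangle+\|\Delta_2\|_2^2\big)+20d\tau_i.$$
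The grouping also ensures $\langle y,\Delta\rangle\le\langle y,\Delta_1+\Delta_2\rangle+\tau_i$. The left side of (7) is therefore at most
$$\big(\langle y,\Delta_1\rangle+\alpha_{i+1}\|\Delta_1\|_2^2\big)+\big(\langle y',\Delta_2\rangle+\alpha_{i+1}\|\Delta_2\|_2^2\big)+21d\tau_i.$$
By induction this is at most $420d\tau_{i+1}+21d\tau_i=210d\tau_i$, which proves the claim.

A route as in the lemma has $\mu(P)\le2|V|+|V|d\le\Lambda$. Taking $i=0$ and $y=0$ gives $\|\Delta\|_2^2\le210d$. By the Cauchy–Schwarz inequality, $\|\Delta\|_1\le15d$.

For the running time, we first bound $|Y_i|$. Each $y\in Y_i$ has the form $\frac52\sum_{t<i}(3/4)^tz^{(t)}$ with $z^{(t)}\in Z_t$. Put $u_j=\sum_t(11/10)^t|z_j^{(t)}|$. Then
$$\sum_ju_j/R_j\le3d\sum_{t\ge0}(11/12)^t=36d.$$
If $u_j=0$, then $y_j=0$. Otherwise, let $t$ be the last index with $z_j^{(t)}\ne0$. The number $2y_j/5$ has absolute value at most $u_j$. It can be written with denominator $4^t$, and $4^t\le(11/10)^{15t}\le u_j^{15}$.

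The positive integers $U_j=\lfloor u_j/R_j\rfloor+1$ sum to at most $37d$. There are at most $2^{37d}$ such tuples, and each has product at most $37^d$. Given the tuple, $y_j$ has at most $3(U_jR_j)^{31}$ possible values. Since $\Pi\ge2^d$, we obtain $|Y_i|=\Pi^{O(1)}$. Also $|Z_i|\le|Z_0|=|Y_1|$, and $Z_i$ can be listed by backtracking.

By (6), every candidate has $\lfloor v(Q)/\rho_i\rfloor\in Z_i$. Further, $|\langle y,v(Q)\rangle|/\tau_i$ is polynomially bounded in $\Pi$ and $|V|$. All lists thus have polynomial size, and each listed walk has at most $\Lambda$ arcs. □

### 4.2. EPTAS-EER Algorithm

Let $0<\epsilon\le1$ be rational. Let $P_0$ be a route minimizing $e(P)$, and put $\varphi_0=\varphi(e(P_0))$. If $\varphi_0=0$ or $\kappa\le1+\epsilon$, return $P_0$.

Otherwise, scale gasoline so that the smallest ratio is 1. Round every ratio up to some $r_k=(1+\epsilon)^k$, where $0\le k\le K=\lceil\log_{1+\epsilon}\kappa\rceil$. This multiplies the cost of each route by a factor in $[1,1+\epsilon]$. From now on, $\Phi$ and OPT refer to the rounded instance. By (1), $\varphi_0\le\mathrm{OPT}\le r_K\varphi_0$.

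Let $S_k(P)=e(P)-L_k(P)$ be the total of $e_a$ over classes below $k$. For $1\le k\le K$, let $\nu(k)$ be the largest power of two dividing $k$, and define
$$p(k)=k-\nu(k),\qquad f_k(P)=S_k(P)-S_{p(k)}(P).$$
Each $f_k$ is nonnegative and additive over arcs. Taking $p(k)$ as the parent of $k$ defines a tree with root 0. The subtree of $k$ consists of $k,\dots,\min\{K,k+\nu(k)-1\}$. Let $W_k$ be the sum of $\omega_i$ over this subtree.

Call $(n_1,\dots,n_K)\in\mathbb Z_{\ge0}^K$ *admissible* if, for every power of two $\nu\le K$,
$$\sum_{k:\,\nu(k)=\nu}n_k\le3K\nu(1+\epsilon)^{2\nu}.\tag{8}$$
The algorithm guesses a bound $U$ on OPT, a bound $E$ on the electric length of an optimal route, and an admissible vector. The vector specifies a target $t_k$ for each $f_k$.

**Algorithm 2** (EPTAS-EER)

1. Try every $U=2^j\varphi_0$ with $0\le j\le K$, every $E$ with $\varphi(E)=\varphi_0+j'\epsilon U/r_K$ for an integer $0\le j'\le\lceil Kr_K^2\rceil$, and every admissible vector. Perform steps 2–4 for each guess.
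2. Put $H(s)=\varphi(E-s)$, $\theta_k=\epsilon U/(KW_k)$, and $s_0=0$. For $k=1,\dots,K$, let $s_k$ be the least $s\ge s_{p(k)}$ with $H(s)=H(s_{p(k)})-n_k\theta_k$. Discard the guess if there is none. Put $t_k=s_k-s_{p(k)}$.
3. Replace each arc $a$ by parallel copies, one for every $J\subseteq\{k:n_k>0\}$. On copy $J$, set $v_k=n_k\min\{1,f_k(a)/t_k\}$ for $k\in J$, and $v_k=0$ otherwise.
4. Run Match with $d=K$ and $R_k=2(n_k+1)$. Delete the cycles from each output walk.
5. Return the route of least $\Phi$ found.

The function $\varphi$ is piecewise linear, unbounded, and strictly increasing where it is positive. Hence $E$ and the $s_k$ are rationals that can be computed in time polynomial in $|I|$ and $K$. Also, $t_k>0$ exactly when $n_k>0$.

### 4.3. Properties of EPTAS-EER

**Theorem 4.** *For divisible or unit segments, and rational $\epsilon\in(0,1]$ given as part of the input, a $(1+\epsilon)$-approximate route for R-EERP can be computed deterministically in time $\kappa^{O(1/\epsilon+\log\log4\kappa)}|I|^{O(1)}$.*

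*Proof.* Let $P^*$ be optimal, and write $S_k^*=S_k(P^*)$. Some guess satisfies $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. We have
$$0\le\varphi(e(P^*))-\varphi_0\le(r_K-1)\varphi_0\le\epsilon Kr_KU.$$
Some guess therefore also satisfies $E\ge e(P^*)$ and $\varphi(E)\le\varphi(e(P^*))+\epsilon U/r_K$. Fix these $U$ and $E$.

Define $\Psi(Q)=\sum_{k=0}^K\omega_kH(S_k(Q))$. By (1), $\Phi(Q)\le\Psi(Q)$ for every walk with $e(Q)\le E$. Convexity of $\varphi$ and the identity $\sum_k\omega_k=r_K$ give
$$\Psi(P^*)\le\mathrm{OPT}+\epsilon U\le2U.\tag{9}$$

We use two elementary facts. First, $H$ is convex and nonincreasing, so for $s\le s'$ and $t\ge0$,
$$H(s+t)-H(s'+t)\le H(s)-H(s').\tag{10}$$
Second, if $\eta_0=0$ and $\eta_k\le\eta_{p(k)}+\lambda_k$ for all $k\ge1$, then summing along the tree gives
$$\sum_{k=0}^K\omega_k\eta_k\le\sum_{k=1}^KW_k\lambda_k.\tag{11}$$

*The right vector.* Write $p=p(k)$, and choose successively
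$$n_k=\Big\lfloor\frac{H(s_p)-H(s_p+f_k(P^*))}{\theta_k}\Big\rfloor.$$
Then $s_k$ exists and $t_k\le f_k(P^*)$. By induction, $s_k\le S_k^*$.

Define $A_0=0$ and $A_k=A_p+\theta_k$. Since $H(s_k)\le H(s_p+f_k(P^*))+\theta_k$, induction using (10), followed by (11), gives
$$H(s_k)\le H(S_k^*)+A_k,\qquad\sum_k\omega_kA_k\le\epsilon U.\tag{12}$$

*Admissibility.* From $s_p+f_k(P^*)\le S_k^*$ and (12),
$$n_k\,\frac{\epsilon U}{K}=W_kn_k\theta_k\le W_kA_p+W_k\big(H(S_p^*)-H(S_k^*)\big).\tag{13}$$
Sum (13) over the $k$ with $\nu(k)=\nu$. Their subtrees are disjoint, and $A_k$ increases down the tree. The first terms on the right thus sum to at most $\epsilon U$.

For the second terms, note that
$$W_k\le r_{k-1}\big((1+\epsilon)^\nu-1\big)\le\epsilon\nu(1+\epsilon)^{2\nu}r_p.$$
The intervals $[p(k),k)$ are also disjoint, so
$$\sum_{k:\,\nu(k)=\nu}r_{p(k)}\big(H(S_{p(k)}^*)-H(S_k^*)\big)\le\sum_{i<K}r_i\big(H(S_i^*)-H(S_{i+1}^*)\big)\le\Psi(P^*)\le2U.$$
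The $n_k$ in question therefore sum to at most $K(1+2\nu(1+\epsilon)^{2\nu})$. This proves (8), so the algorithm tries this vector.

*The walk found.* Fix $k$ with $n_k>0$. Since $f_k(P^*)\ge t_k$, the numbers $\min\{1,f_k(a)/t_k\}$ sum to at least 1 along $P^*$. On some prefix of $P^*$, their sum lies in $[1,2]$. Include $k$ in $J$ exactly on that prefix. Doing this for every such $k$ gives a copy of $P^*$ with $n_k\le v_k(P^*)\le2n_k$ for all $k$.

By Lemma 3, Match outputs a walk $Q$ with $e(Q)\le E$ and $\|v(Q)-v(P^*)\|_1\le15K$. Put $\delta_k=(1-f_k(Q)/t_k)^+$ if $n_k>0$, and $\delta_k=0$ otherwise. In the first case $v_k(Q)\le n_kf_k(Q)/t_k$. Hence
$$\sum_kn_k\delta_k\le\sum_k\big(n_k-v_k(Q)\big)^+\le15K.$$

Define $s'_0=0$ and $s'_k=s'_p+(1-\delta_k)t_k$. By induction, $s'_k\le\min\{s_k,S_k(Q)\}$. By (10) and convexity,
$$\begin{aligned}H(s'_k)-H(s_k)&\le H(s'_p)-H(s_p)+H\big(s_p+(1-\delta_k)t_k\big)-H(s_k)\\&\le H(s'_p)-H(s_p)+\delta_kn_k\theta_k.\end{aligned}$$
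Now (11) gives $\sum_k\omega_k(H(s'_k)-H(s_k))\le15\epsilon U$. Together with (9) and (12),
$$\Phi(Q)\le\Psi(Q)\le\sum_k\omega_kH(s'_k)\le\mathrm{OPT}+17\epsilon U\le(1+34\epsilon)\,\mathrm{OPT}.$$
Deleting cycles increases no $L_k$, so it does not increase $\Phi$. Including the initial rounding, the factor is at most $(1+\epsilon)(1+34\epsilon)\le1+69\epsilon$. Running the algorithm with $\epsilon/69$ gives the stated guarantee.

*Running time.* There are $2^{O(K)}$ pairs $(U,E)$ and at most $2^K$ copies of each arc. Fix $\nu$. Let $j\le K/\nu$ be the number of indices with $\nu(k)=\nu$, and let $X$ be the right side of (8). These coordinates can be chosen in $\binom{\lfloor X\rfloor+j}{j}$ ways. For each choice, the product of their $R_k$ is at most $(2(1+X/j))^j$ by the arithmetic–geometric mean inequality. Both quantities are at most
$$\big(3(1+X/j)\big)^j\le(12\nu^2)^{K/\nu}(1+\epsilon)^{2K},$$
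because the left side increases with $j$.

Multiply over $\nu=1,2,4,\dots$, up to $K$. Both the number of admissible vectors and $\prod_kR_k$ are then $2^{O(K+\epsilon K\log K)}$. By Lemma 3, the total time is $2^{O(K+\epsilon K\log K)}|I|^{O(1)}$.

Since $\kappa>1+\epsilon$, we have $K=O(\epsilon^{-1}\log\kappa)$ and $\log K=O(1/\epsilon+\log\log4\kappa)$. The stated bound follows. □

Theorems 3(a) and 4 give the following conclusion.

**Corollary 1.** *Fix $\kappa_0>1$ and consider R-EERP with divisible or unit segments and spread at most $\kappa_0$. A $(1+\epsilon)$-approximation can be computed in time $2^{O(1/\epsilon)}|I|^{O(1)}$. Under the ETH, no deterministic algorithm computes one in time $2^{o(1/\epsilon)}|I|^{O(1)}$.*

## 5. Conclusion

Unless P = NP, neither the pseudo-polynomial algorithms nor the FPTAS for the EERP extend to a route that must be chosen before the charge is known. With unit segments, the best modes on a given route are found by sorting, so the difficulty lies in choosing the route. For bounded spread and unit or divisible segments, a scheme that is single-exponential in $1/\epsilon$ exists, and under the ETH this dependence is optimal.

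Our scheme has large constants. Its role is to show that the lower bound is tight, and we do not propose it for practical use. When $\epsilon$ is fixed and $\kappa$ grows, a factor $\log\log\kappa$ remains between the two exponents. Theorem 3 also uses a tailored distribution, and the best dependence on $\epsilon$ for a uniformly distributed charge remains open.
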